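\documentclass[a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\err}{\mathrm{err}}

\title[Multiscale i-ResNets avoid the curse of dimensionality]{Multiscale invertible residual neural networks avoid the curse of dimensionality in the uniform norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li, Grohs and Petersen proved that learning invertible residual networks with dense weights or full-size kernels to uniform accuracy takes exponentially many samples. They asked for a useful architecture that escapes this barrier.

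We show that multiscale invertible residual networks with local kernels escape it, as do the classifiers and U-Nets built on them. Every such network on the $d$-dimensional cube can be recovered to uniform accuracy $\varepsilon$ from $\exp(\operatorname{polylog}(d/\varepsilon))$ samples at fixed points, by an explicit algorithm that is stable under noise. For encoders and classifiers made of coupling blocks, polynomially many adaptive samples suffice. We assume neither genericity nor smoothness. Invertibility is essential: without it, the same architecture suffers from the curse of dimensionality. For one-dimensional signals and small $\varepsilon$, we determine the logarithm of the nonadaptive sampling complexity up to a constant factor. The curse sets in when the Lipschitz constant of the residual functions reaches one.
\end{abstract}
\maketitle

\section{Introduction}\label{se:intro}

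A learned model can be trusted on every input only if its error is small in the uniform norm. For neural networks this guarantee is usually out of reach. Even when the target is known to be a small ReLU network, every algorithm needs a number of point samples that is exponential in the input dimension $d$ \cite{BGV,GV}. The reason is that such a network can hide a hat function in any one of exponentially many places.

Li, Grohs and Petersen \cite{LGP} asked whether the choice of architecture can remove this obstruction. They examined invertible residual networks (i-ResNets) \cite{BGCDJ}, whose blocks have the form $\id+G$ with $\Lip(G)<1$. They found that a single block can hide a hat function, whether $G$ is fully connected or convolutional with kernels as large as the input. Their first open problem is to find a powerful and practically useful architecture without the curse of dimensionality in the uniform norm.

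We give an answer within the family of i-ResNets. Invertible networks for signals and images commonly use small kernels and work through a sequence of resolutions, setting aside part of the coordinates after each one \cite{DSB,EKS}. We study this multiscale architecture with a fixed number of channels and of blocks per scale. Its coarsest outputs can depend on all $d$ inputs, and its residual functions may be arbitrary local contractions, such as ReLU networks of any size. A head on the coarsest scale turns it into a classifier, and a decoder turns it into a U-Net \cite{RFB}. Our results hold in the worst case over all weights.

\begin{enumerate}[label=(\roman*)]
\item Suppose that the blocks are invertible as maps of $[0,1]^d$. Then encoder, classifier and U-Net can be recovered to uniform accuracy $\varepsilon$ from $\exp(\operatorname{polylog}(d/\varepsilon))$ samples at fixed points of the cube, in time of the same order. For encoders and classifiers whose blocks have local inverses, as coupling blocks do, $(d/\varepsilon)^{O(1)}$ adaptive samples and operations suffice (Theorem \ref{thm:main}).
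\item If the residual functions are only assumed to be bounded contractions, then $\exp(\operatorname{polylog}(d/\varepsilon))$ adaptive samples from a cube of side $O(\log^2d)$ suffice (Theorem \ref{thm:bounded}).
\item If $\Lip(G)<1$ is relaxed to $\Lip(G)\le2$, then exponentially many samples are needed for a fixed accuracy. This holds for adaptive random algorithms, even though every block still maps the cube onto itself (Theorem \ref{thm:curse}).
\item Consider signals of length $2^J$ and blocks with $\Lip(G)\le\kappa\in[\frac12,1]$. For $\varepsilon\le e^{-C\log^2d}$, the optimal number $m$ of nonadaptive samples satisfies
\[
\log m\asymp\log(1/\varepsilon)\sum_{j=0}^J\min\Big\{2^j,\frac{\log(1/\varepsilon)}{1-\kappa}\Big\}
\]
(Theorem \ref{thm:sharp}). At $\kappa=1$ the right-hand side is of order $d\log(1/\varepsilon)$.
\end{enumerate}
Invertibility does not help for the architectures of \cite{LGP}, but for multiscale networks it reduces the sampling complexity from exponential to quasi-polynomial.

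Our main algorithm does not identify the blocks, which are in general not identifiable. It learns local modifications of the input that leave the output nearly unchanged. Invertibility provides enough of them to set the coordinates to zero one after another, as in Gaussian elimination. The difficulty is to certify that a modification is harmless whatever the distant coordinates are. We show that a short list of values for those coordinates suffices, and that this list can be built scale by scale.

Several recent works approach uniform accuracy through the activation function. Grohs and Tr\"odler find obstructions for $\tanh$ networks in finite precision \cite{GT1}. They also prove stable sampling inequalities for such networks on compact sets of regular parameters \cite{GT2}. Ding, Li, Liu and Xue \cite{DLLX} improve uniform convergence rates when both the activation and the target are smooth. Hierarchical structure is known to help in approximation \cite{PMRML} and in $L^2$ regression \cite{SH}. On its own it cannot give uniform recovery of Lipschitz targets, since a binary tree of minima computes a hat function. Exact extraction results for ReLU networks, such as \cite{RK,DG}, rely on assumptions of general position. We know of no earlier worst-case bound on uniform recovery that is subexponential in $d$ for the classes studied here.

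The closest ideas come from two other areas. Angluin, Aspnes, Chen and Wu \cite{AACW} learn circuits when the learner may overwrite internal wires. Angluin, Aspnes, Chen and Reyzin \cite{AACR} extend this to large alphabets and Lipschitz gates. Our top-down selection of tests is modelled on their distinguishing paths, although our learner has access to the inputs only. In quantum tomography, Landon-Cardinal and Poulin \cite{LP} learn multiscale entangled states one scale at a time, and Huang et al.\ \cite{HLB} learn shallow circuits through local inversions. Like them, we use the fact that conjugation by a local circuit keeps a local operation local. Our lower bounds use the averaging argument of \cite{BGV,LGP}, with new hard instances.

Section \ref{se:nets} defines the architecture. Section \ref{se:moves} proves the two lemmas behind the algorithm. Section \ref{se:sampling} contains the upper and lower bounds, and Section \ref{se:summary} discusses their limits and some open questions. We use the following notation.
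\begin{itemize}
\item $\sigma(t)=\max\{t,0\}$. For $x\in\R^I$ and $A\subset I$ we write $\|x\|_A=\max_{i\in A}|x_i|$ and $\|x\|=\|x\|_I$. Lipschitz constants refer to this norm.
\item $\supp x=\{i: x_i\ne0\}$. The vector $x|_A$ equals $x$ on $A$ and zero elsewhere.
\item The integers $n,c,r,b$ introduced below are fixed. Constants $C$, and those implied by $\asymp$, depend only on them unless stated otherwise.
\end{itemize}

\section{Multiscale invertible residual neural networks}\label{se:nets}

Fix a spatial dimension $n$, a number of channels $c$, a kernel radius $r$ and a number $b$ of blocks per scale. For $J\ge3$ let
\[
N=2^J,\qquad I=(\Z/N\Z)^n\times\{1,\dots,c\},\qquad d=\#I=cN^n,\qquad Q=[0,1]^I .
\]
A coordinate $i\in I$ consists of a site and a channel. The distance between two coordinates is the periodic $\ell^\infty$ distance between their sites. We write $B(i,R)$ for the closed ball and $A^{+R}=\bigcup_{i\in A}B(i,R)$. Let $I_j$ be the set of coordinates whose site lies in $2^j\Z^n$. Then $I=I_0\supset\dots\supset I_J$ and $\#I_J=c$.

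\begin{definition}[Local blocks]\label{def:block}
A \emph{$\kappa$-block of scale $j$} is a map $T=\id+G:\R^I\to\R^I$ such that
\begin{enumerate}[label=(\alph*)]
\item $\Lip(G)\le\kappa$, and $\|G(x)\|\le1$ for all $x$;
\item $G_i=0$ for $i\notin I_j$, and for $i\in I_j$ the function $G_i$ depends only on the coordinates in $I_j\cap B(i,r2^j)$.
\end{enumerate}
The block \emph{preserves the cube} if $|G_i(x)|\le\min\{x_i,1-x_i\}$ for all $x\in Q$ and $i\in I$. It has a \emph{local inverse} if $\kappa<1$ and $T^{-1}-\id$ also satisfies (b).
\end{definition}

For $\kappa<1$, a block is a bijection of $\R^I$ by Banach's fixed point theorem. The bound $1$ in (a) can be replaced by any constant after rescaling the coordinates. The next lemma shows that, for an i-ResNet block, preserving the cube just means being invertible as a map of the cube.

\begin{lemma}\label{lem:cube}
If a $\kappa$-block $T$ preserves the cube, then $T(Q)=Q$. For $\kappa<1$ the converse holds, and in that case $\supp T(x)=\supp x$ for all $x\in Q$.
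\end{lemma}

\begin{proof}
Let $T$ preserve the cube. Clearly $T(Q)\subset Q$. Let $y\in Q$ and let $\pi$ be the coordinatewise projection onto $Q$. By Brouwer's theorem, $x\mapsto\pi(y-G(x))$ has a fixed point $x\in Q$. If $0<x_i<1$, then $x_i=y_i-G_i(x)$. Otherwise $G_i(x)=0$ and $x_i=y_i$. Hence $T(x)=y$.

Now let $\kappa<1$ and $T(Q)=Q$. Take $x\in Q$ with $x_i=0$, put $a=T(x)_i\ge0$, and let $e_i$ be the $i$-th unit vector. Then $T(x)-ae_i=T(x+\delta)$ for some $x+\delta\in Q$. As $\delta_i\ge0$,
\[
\|\delta\|\le\|\delta+ae_i\|=\|G(x)-G(x+\delta)\|\le\kappa\|\delta\| .
\]
So $\delta=0$ and $G_i(x)=a=0$. The same argument applies when $x_i=1$. Therefore $|G_i(x)|\le\kappa\min\{x_i,1-x_i\}$ on $Q$, which gives both claims.
\end{proof}

Any $\kappa$-Lipschitz map $G$ satisfying (b) yields a block that preserves the cube if we \emph{clip} $G_i(x)$ to the interval $[-\rho(x_i),\rho(x_i)]$, where
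\begin{equation}\label{eq:clip}
\rho(t)=\min\{\kappa,1\}\,\sigma(\min\{t,1-t\}).
\end{equation}
Clipping costs a few ReLU neurons per coordinate and respects convolutional structure. Weight sharing between sites is allowed but not required.

A \emph{coupling block} is one in which $G$ reads no coordinate that it changes. Such a block has a local inverse, also after clipping, because it can be inverted one coordinate at a time. The same is true of a block that acts separately on disjoint patches of diameter at most $r2^j$.

\begin{definition}[Multiscale ResNets]\label{def:net}
A \emph{multiscale ResNet} is a map $E=E_{J-1}\circ\dots\circ E_0$ in which each \emph{stage} $E_j$ is a composition of $b$ $\kappa$-blocks of scale $j$. It is a \emph{multiscale i-ResNet} if $\kappa<1$. We write $P_j=E_{j-1}\circ\dots\circ E_0$, so that $P_0=\id$ and $P_J=E$.

Let $S\subset I$ have $s\ge1$ elements and let $\Lambda\ge1$. The class $U^{\mathrm{bd}}_\kappa(S,\Lambda)$ consists of all functions $f=g\circ E$, where $g:\R^I\to\R$ is $\Lambda$-Lipschitz and depends only on the coordinates in $S$. The subclass $U_\kappa(S,\Lambda)$ is obtained by requiring that all blocks preserve the cube. The subclass $U^{\mathrm{loc}}_\kappa(S,\Lambda)$ is obtained by requiring in addition that they have local inverses.
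\end{definition}

Vector-valued networks can be recovered one output at a time, so these scalar classes cover the following models.
\begin{itemize}
\item \emph{Encoders.} Each output of $E$ has $s=\Lambda=1$.
\item \emph{Classifiers.} An arbitrary Lipschitz head on the coarsest scale has $S=I_J$ and $s=c$.
\item \emph{U-Nets.} Let $F=D_0\circ\dots\circ D_{J-1}\circ E$, where $D_j$ is $K_0$-Lipschitz with $K_0\ge1$, and $D_j-\id$ satisfies Definition \ref{def:block}(b) with $br$ in place of $r$. The coordinates that have been set aside form the skip connections. Output $i$ depends only on the coordinates of $E(x)$ in $\bigcup_{j<J}(I_j\cap B(i,br2^{j+1}))$. Thus $s\le cJ(4br+1)^n=O(\log d)$ and $\Lambda=K_0^J$, which is polynomial in $d$ for fixed $K_0$. The decoder need not be invertible.
\end{itemize}

\begin{remark}[Expressivity]\label{rem:tree}
With the usual padding by constant inputs, $U_\kappa^{\mathrm{loc}}$ contains the binary tree compositions of \cite{PMRML}. Take $n=c=1$. Let the odd sites be the leaves, and give each odd multiple $i$ of $2^{k+1}$ the children $i\pm2^k$, for $0\le k\le J-2$. The root is $N/2$. Attach to each inner node an $L$-Lipschitz function $\varphi_i:\R^2\to[0,1]$, where $L\ge1$, and let $b\ge L/\kappa$. Encode a value $\xi\in[0,1]$ as $\frac12+\frac\xi4$, and pad the even sites with $\frac12$. In stage $k$, use $b$ clipped coupling blocks that each add $\varphi_i(4x_{i-2^k}-2,4x_{i+2^k}-2)/(4b)$ to $x_i$, for all odd multiples $i$ of $2^{k+1}$. On padded inputs the clipping is inactive, and the root returns the encoded value of the tree. In particular, the class contains hat functions in $d/2$ variables on a slice of the cube. Our algorithms find them by sampling off that slice.
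\end{remark}

The inverse of an i-ResNet block need not be local. However, its dependence on distant coordinates decays exponentially, as for band matrices \cite{DMS}. For $\kappa<1$ we use the following parameters throughout:
\begin{equation}\label{eq:params}
K=\Big(\frac2{1-\kappa}\Big)^b,\qquad M=K^J,\qquad \tau\in(0,1),\qquad \ell=br\Big\lceil\frac{\log(2/\tau)}{1-\kappa}\Big\rceil .
\end{equation}
If all blocks have local inverses, we may take $\tau=0$ and $\ell=br$ instead.

\begin{lemma}\label{lem:local}
Let $E$ be a multiscale i-ResNet and $x,y\in\R^I$. For $j<J$ and $i\in I_j$,
\begin{align}
|E_j(x)_i-E_j(y)_i|&\le K\|x-y\|_{I_j\cap B(i,br2^j)},\label{eq:Ef}\\
|E_j^{-1}(x)_i-E_j^{-1}(y)_i|+\tau&\le K\big(\|x-y\|_{I_j\cap B(i,\ell2^j)}+\tau\big).\label{eq:Eb}
\end{align}
For $j\le J$ and $A\subset I$,
\begin{align}
\|P_j(x)-P_j(y)\|_A&\le M\|x-y\|_{A^{+br2^j}}\le M\|x-y\|_{A^{+\ell2^j}},\label{eq:Pf}\\
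\|P_j^{-1}(x)-P_j^{-1}(y)\|_A&\le M\big(\|x-y\|_{A^{+\ell2^j}}+\tau\big).\label{eq:Pb}
\end{align}
\end{lemma}

\begin{proof}
Each block is local and $2$-Lipschitz, which gives \eqref{eq:Ef}. Let $T=\id+G$ be a block of scale $j$. Put $\nu=\ell/(br)$ and
\[
\xi=\|x-y\|_{I_j\cap B(i,\nu r2^j)},\qquad \delta_a=\|T^{-1}(x)-T^{-1}(y)\|_{I_j\cap B(i,ar2^j)} .
\]
The identity $T^{-1}=\id-G\circ T^{-1}$ gives $\delta_a\le\xi+\kappa\delta_{a+1}$ for $a<\nu$, and $\delta_\nu\le\xi+2$. Hence
\[
\delta_0\le\frac{\xi}{1-\kappa}+2\kappa^\nu\le\frac{\xi}{1-\kappa}+\tau .
\]
If $T$ has a local inverse, then $\delta_0\le\xi/(1-\kappa)$ already for $\nu=1$, because $\Lip(T^{-1})\le1/(1-\kappa)$. In both cases $\delta_0+\tau\le\frac2{1-\kappa}(\xi+\tau)$. Composing $b$ such estimates proves \eqref{eq:Eb}. Finally, $E_k^{\pm1}$ fixes the coordinates outside $I_k$, and $\sum_{k<j}2^k<2^j$. Composing the stages therefore proves \eqref{eq:Pf} and \eqref{eq:Pb}.
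\end{proof}

Put $X_j=I_j\cup S$. The stages $E_j,\dots,E_{J-1}$ and the head $g$ read only coordinates in $X_j$. Therefore
\begin{equation}\label{eq:factor}
|f(x)-f(y)|\le\Lambda M\,\|P_j(x)-P_j(y)\|_{X_j}\qquad(0\le j\le J).
\end{equation}
In particular, $\Lip(f)\le\Lambda M$.

\section{Local moves for the multiscale i-ResNet}\label{se:moves}

In this section $\kappa<1$ and $f=g\circ E\in U_\kappa(S,\Lambda)$. By Lemma \ref{lem:cube}, the maps $P_j^{\pm1}$ are bijections of $Q$ that preserve supports. We fix a coordinate $\alpha\in I$ and write
\[
B_k(a)=B(\alpha,a\ell2^k),\qquad\text{so that}\quad B_{k+1}(a)=B_k(2a).
\]
In these units, the estimates \eqref{eq:Pf} and \eqref{eq:Pb} for $P_{k+1}^{\pm1}$ enlarge a radius by $2$.

\begin{definition}[Moves and contexts]
Let $0\le k\le J$. A \emph{$k$-move} at $\alpha$ is a pair $(p,\bar p)$ of points of $Q$ that are supported on $X_k\cap B_k(8)$ and agree outside $B_k(4)$. A \emph{$k$-context} is a point $v\in Q$ supported on $X_k\setminus B_k(8)$. We put
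\[
\gap(p,\bar p;v)=|f(p+v)-f(\bar p+v)| .
\]
A set $V$ of $k$-contexts is \emph{$\gamma$-complete} if, for every $k$-move $(p,\bar p)$ and every $k$-context $v$, some $v'\in V$ satisfies $\gap(p,\bar p;v')\ge\gap(p,\bar p;v)-\gamma$.
\end{definition}

The first lemma shows that a coordinate set aside after stage $k$ can be eliminated by a move that is nearly harmless in all contexts.

\begin{lemma}\label{lem:move}
Let $k<J$ and $\alpha\in X_k\setminus X_{k+1}$. Let $p\in Q$ be supported on $X_k\cap B_k(8)$. Then there is a $k$-move $(p,\bar p)$ with $\supp\bar p\subset\supp p\setminus\{\alpha\}$ such that $\gap(p,\bar p;v)\le\Lambda M^3\tau$ for every $k$-context $v$.
\end{lemma}

\begin{proof}
Write $P=P_{k+1}$ and let $\tilde p=P^{-1}(P(p)|_{I\setminus\{\alpha\}})$. Then $\supp\tilde p=\supp p\setminus\{\alpha\}$. By \eqref{eq:Pb}, $\tilde p$ and $p$ differ by at most $M\tau$ outside $B_k(2)$. Let $\bar p$ equal $\tilde p$ on $B_k(2)$ and $p$ elsewhere. This gives a $k$-move with the required support, and $\|\bar p-\tilde p\|\le M\tau$. Hence
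\[
\|P(\bar p)-P(p)\|_{X_{k+1}}\le M^2\tau .
\]
Now let $v$ be a $k$-context and use \eqref{eq:Pf}. On $B_k(4)$ we have $P(p+v)=P(p)$ and $P(\bar p+v)=P(\bar p)$. Outside $B_k(4)$ we have $P(p+v)=P(\bar p+v)$. The claim follows from \eqref{eq:factor}.
\end{proof}

The second lemma carries complete sets of contexts from one scale to the next finer one. Only the coordinates in a ring around $\alpha$ have to be searched again.

\begin{lemma}\label{lem:context}
Let $k<J$ and let $V$ be a $\gamma$-complete set of $(k+1)$-contexts. Let $V^+$ be the set of $k$-contexts that agree outside $B_k(16)$ with an element of $V$. Then $V^+$ is $(\gamma+4\Lambda M^3\tau)$-complete.
\end{lemma}

\begin{proof}
Write $P=P_{k+1}$ and $B(a)=B_k(a)$. Take a $k$-move $(p,\bar p)$ and a $k$-context $v$, and put $x=p+v$ and $\bar x=\bar p+v$. By \eqref{eq:Pf},
\begin{equation}\label{eq:six}
P(x)=P(\bar x)\quad\text{outside }B(6).
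\end{equation}

\emph{Step 1: pass to the coarser scale.} Define
\[
z=P^{-1}\big(P(x)|_{X_{k+1}}\big),\qquad \bar z=P^{-1}\big(P(\bar x)|_{X_{k+1}}\big).
\]
Both points are supported on $X_{k+1}$. By \eqref{eq:factor}, $f(z)=f(x)$ and $f(\bar z)=f(\bar x)$. By \eqref{eq:six} and \eqref{eq:Pb}, $z$ and $\bar z$ differ by at most $M\tau$ outside $B(8)=B_{k+1}(4)$. Let $z'$ equal $\bar z$ on $B(8)$ and $z$ elsewhere, so that $\|z'-\bar z\|\le M\tau$.

The pair $(z|_{B(16)},z'|_{B(16)})$ is a $(k+1)$-move, and the common remainder of $z$ and $z'$ is a $(k+1)$-context. By completeness there is $v^\circ\in V$ such that $u=z|_{B(16)}+v^\circ$ and $\bar u=z'|_{B(16)}+v^\circ$ satisfy
\begin{equation}\label{eq:step1}
|f(u)-f(\bar u)|\ge|f(z)-f(z')|-\gamma\ge\gap(p,\bar p;v)-\gamma-\Lambda M^2\tau .
\end{equation}

\emph{Step 2: restore the fine scale near $\alpha$.} Define
\[
w=P(x)|_{B(14)}+P(u)|_{I\setminus B(14)},\qquad
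\bar w=P(\bar x)|_{B(14)}+P(u)|_{I\setminus B(14)},
\]
and let $y=P^{-1}(w)$ and $\bar y=P^{-1}(\bar w)$. These points lie in $Q$ and are supported on $X_k$. By \eqref{eq:Pf}, we have $P(u)=P(z)$ and $P(\bar u)=P(z')$ on $B(14)$, while $P(u)=P(\bar u)$ outside $B(14)$. Moreover $\|P(z')-P(\bar z)\|\le M^2\tau$. Hence
\[
\|w-P(u)\|_{X_{k+1}}=0,\qquad\|\bar w-P(\bar u)\|_{X_{k+1}}\le M^2\tau ,
\]
and \eqref{eq:factor} gives
\begin{equation}\label{eq:step2}
f(y)=f(u),\qquad|f(\bar y)-f(\bar u)|\le\Lambda M^3\tau .
\end{equation}

\emph{Step 3: read off the new context.} By \eqref{eq:Pb}, each of the following holds up to an error of at most $M\tau$:
\begin{itemize}
\item $y=x$ and $\bar y=\bar x$ on $B(12)$;
\item $y=\bar y$ outside $B(8)$, since $w=\bar w$ outside $B(6)$ by \eqref{eq:six};
\item $y=u$ and $\bar y=u$ outside $B(16)$, where $u=v^\circ$.
\end{itemize}
Put $v^+=y|_{B(16)\setminus B(8)}+v^\circ\in V^+$. Then $\|p+v^+-y\|\le M\tau$ and $\|\bar p+v^+-\bar y\|\le M\tau$. Together with \eqref{eq:step1} and \eqref{eq:step2}, this gives
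\[
\gap(p,\bar p;v^+)\ge|f(y)-f(\bar y)|-2\Lambda M^2\tau\ge\gap(p,\bar p;v)-\gamma-4\Lambda M^3\tau .\qedhere
\]
\end{proof}

\section{Sampling complexity of uniform recovery}\label{se:sampling}

We use the framework of \cite{BGV,LGP}, with a fixed budget of samples, and we keep track of adaptivity.

\begin{definition}[Algorithms]
A \emph{deterministic algorithm with $m$ samples} evaluates $f$ at no more than $m$ points and returns a bounded function $A(f)$ on $Q$ that depends only on the observed values. Each point may depend on the values seen before. The algorithm is \emph{nonadaptive} if the points are fixed in advance. It \emph{tolerates noise $\eta$} if its guarantee persists when every observed value is changed arbitrarily by at most $\eta$. A \emph{random algorithm} is a measurable family of deterministic algorithms indexed by a probability space.
\end{definition}

\begin{definition}[Optimal error]
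For a class $U$ let
\[
\err_m(U)=\inf_A\,\sup_{f\in U}\,\mathbb E\sup_{x\in Q}|f(x)-A(f)(x)|,
\]
where $A$ ranges over the random algorithms with $m$ samples. Let $m^{\mathrm{non}}(U,\varepsilon)$ be the least $m$ for which some nonadaptive random algorithm has expected error at most $\varepsilon$ for every $f\in U$.
\end{definition}

An algorithm knows the class, including $S$, but neither the blocks nor the head. Sample points lie in $Q$, except in Subsection \ref{sse:bounded}. Our lower bounds remain true if they may lie anywhere in $\R^I$.

\subsection{The case of invertible blocks on the cube}

\begin{theorem}\label{thm:main}
Let $\kappa<1$ and $0<\varepsilon<1$, and put
\[
\lambda=\log\frac\Lambda\varepsilon+\log d\cdot\log\frac2{1-\kappa},\qquad\eta=\frac{\varepsilon}{12(J+1)d}.
\]
In each of the following cases, a deterministic algorithm with $m$ samples in $Q$ recovers every function in the class with uniform error at most $\varepsilon$, and tolerates noise $\eta$.
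\begin{enumerate}[label=(\alph*)]
\item For $U_\kappa(S,\Lambda)$, the algorithm is nonadaptive and
\[
\log m\le C\lambda\Big(s+\sum_{j=0}^J\min\Big\{2^j,\frac\lambda{1-\kappa}\Big\}^n\Big).
\]
\item For $U_\kappa(S,\Lambda)$, the algorithm samples in $J$ rounds and $\log m\le C\lambda\big(s+(\lambda/(1-\kappa))^n\big)$.
\item For $U^{\mathrm{loc}}_\kappa(S,\Lambda)$, the algorithm samples in $J$ rounds and $\log m\le C\lambda s$.
\end{enumerate}
The same bounds hold for the number of arithmetic operations needed to construct $A(f)$ and to evaluate it at a point.
\end{theorem}

For fixed $\kappa$ and $\Lambda\le d^{O(1)}$ we have $\lambda=O(\log(d/\varepsilon))$. For encoders, classifiers and U-Nets, parts (a) and (b) then give $\log m=O(\log d\cdot\log^{n+1}(d/\varepsilon))$ and $\log m=O(\log^{n+1}(d/\varepsilon))$. For encoders and classifiers, part (c) gives $m\le(d/\varepsilon)^{O(1)}$.

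\begin{proof}
Put $q=\lceil\Lambda M/\eta\rceil$. Take $\tau=\eta/(\Lambda M^3)$ in (a) and (b), and $\tau=0$ in (c). A \emph{grid point} is an element of $\{0,\frac1q,\dots,1\}^I$. Rounding down to the grid does not enlarge supports, preserves equalities between coordinates of two points, and changes $f$ by at most $\eta$. An \emph{observed gap} is a gap computed from the noisy samples. It differs from the true gap by at most $2\eta$.

\emph{Sampling.} For each $\alpha\in I$, start with $V_J=\{0\}$. For $k=J-1,\dots,0$, do the following.
\begin{enumerate}[label=\arabic*.]
\item Call the grid points of $V_{k+1}^+$ \emph{candidates}. Sample $f(p+v)$ for all candidates $v$ and all grid points $p$ supported on $X_k\cap B_k(8)$.
\item For each $k$-move $(p,\bar p)$ consisting of grid points, record the largest observed gap $\Delta_{\alpha,k}(p,\bar p)$ over all candidates. Put one candidate attaining it into $V_k$.
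\end{enumerate}
All $\alpha$ are treated in parallel, so there are $J$ rounds. Since $B_{J-1}(8)=I$, the first round samples every grid point supported on $X_J$.

We claim that $V_k$ is $12(J-k)\eta$-complete. This holds for $k=J$, because $0$ is the only $J$-context. Assume it for $k+1$, and take any $k$-move and any $k$-context. By Lemma \ref{lem:context}, we can pass to a context in $V_{k+1}^+$ while lowering the gap by at most $12(J-k-1)\eta+4\eta$. Rounding the move and this context lowers the gap by at most $2\eta$. Passing to the candidate selected for the rounded move lowers it by at most $4\eta$. Returning to the unrounded move lowers it by at most $2\eta$. This proves the claim.

\emph{Evaluation.} Given a point of $Q$, round it down to a grid point $x$. For $k=0,\dots,J-1$, run through all $\alpha\in X_k\setminus X_{k+1}$ in a fixed order and update $x$ as follows.
\begin{enumerate}[label=\arabic*.]
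\item Write $x=p+v$ with $p=x|_{B_k(8)}$.
\item Among the $k$-moves $(p,\bar p)$ of grid points with $\supp\bar p\subset\supp p\setminus\{\alpha\}$, choose one that minimizes $\Delta_{\alpha,k}(p,\bar p)$.
\item Replace $x$ by $\bar p+v$.
\end{enumerate}
Each update removes $\alpha$ from the support and adds nothing to it. Hence $x$ is supported on $X_k$ while scale $k$ is processed, so $v$ is a $k$-context. At the end $x$ is supported on $X_J$, and we return the sample taken there.

\emph{Error.} Consider one update. Rounding the move from Lemma \ref{lem:move} gives an admissible move whose gap is at most $2\eta$ in all contexts. Hence the chosen move has $\Delta_{\alpha,k}\le4\eta$, and its true gap is at most $6\eta$ on $V_k$. By completeness, its gap in the actual context $v$ is at most $(12J+6)\eta$. There are at most $d$ updates. The initial rounding and the final sample each contribute at most $\eta$. The total error is therefore at most $d(12J+6)\eta+2\eta\le\varepsilon$.

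\emph{Cost.} We have
\[
\#(I_k\cap B_k(16))\le c\min\{2^{J-k},32\ell+1\}^n=:\omega_k .
\]
Put $\omega=s+\omega_0$. At each scale there are at most $(q+1)^{2\omega}$ moves of grid points at $\alpha$, so $\#V_{k+1}\le(q+1)^{2\omega}$. A point sampled for $(\alpha,k)$ is determined by its values on $X_k\cap B_k(16)$ and by an element of $V_{k+1}$. Thus
\[
m\le dJ(q+1)^{3\omega},
\]
and the number of operations is polynomial in $d(q+1)^\omega$. By \eqref{eq:params}, $\log(q+1)\le C\lambda$ and $\ell\le C\lambda/(1-\kappa)$. In case (c) we have $\ell=br$. This proves (b) and (c).

By induction on the rounds, every point sampled for $\alpha$ is supported on
\[
S\cup\bigcup_{k<J}\big(I_k\cap B_k(16)\big),
\]
whatever values are observed. We may therefore sample in advance all grid points supported on this set, for each $\alpha$. There are at most $d(q+1)^{s+\sum_k\omega_k}$ such points, which proves (a).
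\end{proof}

The fixed sample set also certifies every other training method: a network of the same architecture that fits these samples is uniformly accurate.

\begin{corollary}
Let $Y\subset Q$ be the sample set of Theorem \ref{thm:main}(a). If $f,f'\in U_\kappa(S,\Lambda)$ satisfy $|f-f'|\le2\eta$ on $Y$, then $|f-f'|\le2\varepsilon$ on $Q$.
\end{corollary}

\begin{proof}
Run the algorithm on the values of $(f+f')/2$. Its output is within $\varepsilon$ of both $f$ and $f'$.
\end{proof}

\subsection{The case of bounded residual functions}\label{sse:bounded}

We now drop the condition that the blocks preserve the cube. This covers ordinary convolutional i-ResNet blocks with local kernels, a bounded activation and bounded weights. Supports are no longer preserved. Instead, Brouwer's theorem supplies the sparse inputs that we need, and a network fitted to the earlier samples selects the next ones.

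Fix $\kappa<1$ and $\tau\in(0,1)$, and use \eqref{eq:params}. Put
\[
D=bJ,\qquad R_j=1+4D(J-j),\qquad\mu=s+(J+1)(20\ell+2)^n .
\]
Each of the maps $P_j^{\pm1}$ moves every point by at most $D$. A \emph{$j$-cell} is the set of coordinates over a dyadic cube of sites with side $2^j$. Let $\Sigma_j$ be the set of $x\in\R^I$ with $\|x\|\le R_j$ whose support is covered by at most $\mu$ $j$-cells. Note that $Q\subset\Sigma_J$.

The next lemma says that if two networks agree on $\Sigma_{j-1}$, then each ignores what the other has set aside in its first $j$ stages.

\begin{lemma}\label{lem:transfer}
Let $1\le j\le J$. Let $f=g\circ E$ and $f'=g'\circ E'$ belong to $U^{\mathrm{bd}}_\kappa(S,\Lambda)$, with $|f-f'|\le\delta$ on $\Sigma_{j-1}$. If $\|x\|,\|\tilde x\|\le R_j$ and $\|P_j(x)-P_j(\tilde x)\|_{X_j}\le\tau$, then
\[
|f'(x)-f'(\tilde x)|\le2d\delta+16d\Lambda M^4\tau .
\]
\end{lemma}

\begin{proof}
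We pass from $P_j(x)$ to $P_j(\tilde x)$ in steps and follow the preimages under $P_j$. First change all coordinates in $X_j$. By \eqref{eq:Pb}, this changes $f'$ by at most $2\Lambda M^2\tau$. Then change the remaining coordinates one at a time. All preimages have norm at most $R_j+2D$. It therefore suffices to prove
\begin{equation}\label{eq:single}
|f'(x)-f'(\tilde x)|\le2\delta+14\Lambda M^4\tau
\end{equation}
when $\|x\|,\|\tilde x\|\le R_j+2D$ and $P_j(x)$, $P_j(\tilde x)$ differ only at one coordinate $\alpha\notin X_j$. We again write $B_k(a)=B(\alpha,a\ell2^k)$. Let $\bar x$ equal $\tilde x$ on $B_j(1)$ and $x$ elsewhere. By \eqref{eq:Pb}, $\|\bar x-\tilde x\|\le M\tau$.

\emph{Step 1: a sparse substitute for $x$.} Let
\[
H=S\cup B_j(5)\cup\bigcup_{k=j}^J\big(I_k\cap B_k(5)\big).
\]
The ball $B_j(5)$ meets at most $(20\ell+2)^n$ of the $(j-1)$-cells, and each $I_k\cap B_k(5)$ has at most $(10\ell+1)^n$ sites. So $H$ is covered by $\mu$ such cells. The continuous map
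\[
y\mapsto\big(E'(x)-E'(y)+y\big)\big|_H
\]
sends $\{y:\supp y\subset H,\ \|y\|\le\|x\|+2D\}$ into itself. By Brouwer's theorem it has a fixed point $y$. Then $E'(y)=E'(x)$ on $H$, and in particular $f'(y)=f'(x)$. Let $\bar y$ equal $\tilde x$ on $B_j(1)$ and $y$ elsewhere. Both $y$ and $\bar y$ lie in $\Sigma_{j-1}$.

\emph{Step 2: $y$ is close to $x$ near $\alpha$.} Let $P'_k$ denote the partial compositions of $E'$. For $j\le k\le J$ put
\[
e_k=\|P_k'(y)-P_k'(x)\|_{I_k\cap B_k(4)} .
\]
Then $e_J=0$. For $k<J$, consider $P'_{k+1}(y)-P'_{k+1}(x)$ on $I_k\cap B_k(5)$. It vanishes outside $I_{k+1}$, since those coordinates lie in $H$ and are not changed by later stages. On $I_{k+1}$ it is bounded by $e_{k+1}$. By \eqref{eq:Eb}, $e_k+\tau\le K(e_{k+1}+\tau)$. Hence $e_k\le M\tau$ for all $k$. Likewise $P_j'(y)=P_j'(x)$ on $B_j(4)\setminus I_j$. Now \eqref{eq:Pb} gives
\begin{equation}\label{eq:close}
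\|\bar y-\bar x\|_{B_j(3)}\le\|y-x\|_{B_j(3)}\le2M^2\tau .
\end{equation}

\emph{Step 3: the modification has nearly the same effect at $x$ and at $y$.} For a map $P$ write
\[
\Theta(P)=\big(P(\bar y)-P(y)\big)-\big(P(\bar x)-P(x)\big).
\]
For $P=P_j$ and for $P=P_j'$, both differences vanish outside $B_j(2)$. On $B_j(2)$ we apply \eqref{eq:Pf} and \eqref{eq:close}. This gives
\begin{equation}\label{eq:theta}
\|\Theta(P_j)\|,\ \|\Theta(P_j')\|\le4M^3\tau .
\end{equation}
Let $j\le k<J$. The vector $\Theta(P'_{k+1})$ vanishes outside $B_k(3)$ and equals $\Theta(P_k')$ outside $I_k$. On $I_k\cap B_k(3)$, estimate \eqref{eq:Ef} bounds it by
\[
K\|P_k'(\bar y)-P_k'(\bar x)\|_{I_k\cap B_k(4)}+Ke_k\le K\big(\|\Theta(P_k')\|+2M\tau\big).
\]
Since $K\ge2$, the quantity $\|\Theta(P'_k)\|+4M\tau$ grows by a factor of at most $K$ per stage. Hence $\|\Theta(E')\|\le8M^4\tau$. As $E'(y)=E'(x)$ on $S$, we obtain $|f'(\bar y)-f'(\bar x)|\le8\Lambda M^4\tau$, and therefore
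\[
|f'(\bar y)-f'(\tilde x)|\le9\Lambda M^4\tau .
\]
Also $\|P_j(\bar x)-P_j(x)\|_{X_j}\le M^2\tau$. So \eqref{eq:theta} and \eqref{eq:factor} give $|f(\bar y)-f(y)|\le5\Lambda M^4\tau$. Comparing in turn $f'(x)=f'(y)$, $f(y)$, $f(\bar y)$, $f'(\bar y)$ and $f'(\tilde x)$ proves \eqref{eq:single}.
\end{proof}

\begin{theorem}\label{thm:bounded}
Let $\kappa<1$, $0<\varepsilon<1$ and $\lambda'=\log(\Lambda/\varepsilon)+\log^2d$. A deterministic algorithm recovers every $f\in U^{\mathrm{bd}}_\kappa(S,\Lambda)$ with uniform error at most $\varepsilon$ on $Q$, from $m$ samples in $\{x:\|x\|\le1+4bJ^2\}$, where
\[
\log m\le C_\kappa\,\lambda'\big(s+(\lambda')^n\log d\big)
\]
and $C_\kappa$ depends only on $n,c,r,b,\kappa$. The algorithm samples in $J+1$ rounds and tolerates noise $\eta=\varepsilon(40d)^{-J-1}$.
\end{theorem}

\begin{proof}
Take $\tau=\eta/(\Lambda M^4)$. Call a member of the class \emph{$j$-consistent} if it is within $\eta$ of all values observed in rounds $0,\dots,j$. The target is always $j$-consistent.

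In round $j\ge1$, choose any $(j-1)$-consistent function $\hat f=\hat g\circ\hat E$ and put $\Phi_j(x)=\hat P_j(x)|_{X_j}$. In round $0$, put $\Phi_0=\id$. Sample on a maximal set $Y_j\subset\Sigma_j$ whose points have images under $\Phi_j$ that are pairwise more than $\tau$ apart. After round $J$, return any $J$-consistent function.

We claim that any two $j$-consistent functions $f',f''$ differ by at most $\delta_j=(40d)^{j+1}\eta$ on $\Sigma_j$. Let $x\in\Sigma_j$. By maximality there is $\tilde x\in Y_j$ with $\|\Phi_j(x)-\Phi_j(\tilde x)\|\le\tau$. For $j=0$ this gives
\[
|f'(x)-f''(x)|\le2\eta+2\Lambda M\tau\le\delta_0 .
\]
For $j\ge1$, the induction hypothesis allows us to apply Lemma \ref{lem:transfer} to the pairs $(\hat f,f')$ and $(\hat f,f'')$. We obtain
\[
|f'(x)-f''(x)|\le2\eta+4d\delta_{j-1}+32d\eta\le\delta_j .
\]
This proves the claim. Since $Q\subset\Sigma_J$ and $\delta_J=\varepsilon$, the error bound follows.

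It remains to count the samples. There are at most $d^\mu$ choices of $\mu$ $j$-cells. If $x$ is supported on one such choice, then $\hat P_j(x)=\hat P_j(0)$ at distance more than $br2^j$ from these cells. So $\Phi_j(x)$ varies in at most $\mu'=s+c\mu(2br+1)^n$ coordinates, each bounded by $R_0+D$. Hence
\[
\#Y_j\le d^\mu\big(1+2(R_0+D)/\tau\big)^{\mu'} .
\]
Both $\log(1/\tau)$ and $\ell$ are at most $C_\kappa\lambda'$, which gives the stated bound.
\end{proof}

\subsection{The case of non-invertible blocks}

Our lower bounds rest on the following standard argument, as in \cite{BGV,LGP}.

\begin{lemma}\label{lem:average}
Let $(O_z)_{z\in Z}$ be a finite family of at least $2m$ pairwise disjoint subsets of $\R^I$. Suppose that $f_z,f_z^0\in U$ agree outside $O_z$ and differ by at least $a$ somewhere in $Q$. Then every nonadaptive random algorithm with $m$ samples has expected error at least $a/4$ for some $f\in U$. If $f_z^0$ does not depend on $z$, then $\err_m(U)\ge a/4$.
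\end{lemma}

\begin{proof}
Fix the randomness. In the adaptive case, run the algorithm on the common function $f_z^0$. The sample points miss at least half of the sets $O_z$. For each such $z$ the algorithm returns the same function on $f_z$ and $f_z^0$, so the two errors add up to at least $a$. The mean error over all $2\#Z$ functions is thus at least $a/4$. Now take expectations.
\end{proof}

From now on $n=1$, $c\ge2$ and $r\ge2$. We number the sites $0,\dots,N-1$ and write the first two channels at site $i$ as $\frac12+t_i$ and $\frac12+h_i$. In the next two theorems, each stage has at most one block different from the identity. We describe it by nonnegative increments, all computed from the values before the stage and then clipped as in \eqref{eq:clip}. Every increment is a ReLU network of bounded size, with weights that depend on the site.

The tree of minima from Remark \ref{rem:tree} is not a hard instance, because a learner can probe it through the padding. Non-invertible blocks can check that all of the padding is intact, and suppress the signal otherwise.

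\begin{theorem}\label{thm:curse}
Let $S$ consist of the first channel at site $N/2$. Then, for all $m\in\N$,
\[
\err_m\big(U_2(S,1)\big)\ge\tfrac1{16}\,m^{-2c/d}.
\]
\end{theorem}

\begin{proof}
Let $0<\theta\le\frac18$, and let $z$ assign a value $z_i\in[-\frac12,\frac12]$ to each odd site. We define stages $k=0,\dots,J-2$; the last stage is the identity. For each multiple $i$ of $2^{k+1}$, let $\xi_{k,i}$ be the maximum of $|h_a|$ over the multiples $a\in[0,N)$ of $2^k$ with $|a-i|\le2^{k+1}$. For $k=0$, include $|t_i|$ in this maximum. Stage $k$ gives $h_i$ the increment $2\xi_{k,i}$.

The odd multiples $i$ of $2^{k+1}$ are the \emph{nodes of stage $k$}, with children $i\pm2^k$ as in Remark \ref{rem:tree}. Stage $k$ gives $t_i$ the increment
\[
2\sigma\big(\min\{\theta-\xi_{k,i},\ \psi_{i-2^k},\ \psi_{i+2^k}\}\big),\qquad
\psi_a=\begin{cases}\theta-|t_a-z_a|,&k=0,\\ t_a-\theta,&k\ge1.\end{cases}
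\]
After clipping, these are $2$-blocks that preserve the cube. Let $f_z$ be the final value of $t_{N/2}$. Define $f^0$ in the same way, but omit the increments of $t$ in stage $0$. Then $f^0$ does not depend on $z$, and the numbers $\xi_{k,i}$ are the same in both networks.

Consider the input with $h=0$, with $t_i=0$ at the even sites and with $t_i=z_i$ at the odd sites. There all $\xi_{k,i}$ vanish, $f_z=2\theta$ and $f^0=0$.

Now let $x$ be any input with $f_z(x)\ne f^0(x)$. If a node of stage $k$ ends with different values in the two networks, then $\xi_{k,i}<\theta$ at that node. If $k\ge1$, one of its children also has different values. Starting from the root, we find
\begin{equation}\label{eq:seed}
\text{for each }k\le J-2\text{ a site }i\text{ with }\xi_{k,i}<\theta .
\end{equation}

We claim that $|h_a|\le\theta$ before stage $k$ for all multiples $a$ of $2^k$, and argue by downward induction. For $k=J-2$ this follows from $\xi_{J-2,N/2}<\theta$. Assume the claim for $k+1$. Let $i$ be a multiple of $2^{k+1}$ with $|h_i|\le\theta$ before stage $k$. Its clipped increment is at most $2\theta<\frac12-|h_i|$. So the clipping is inactive and $\xi_{k,i}\le\theta$. The neighbouring multiples of $2^{k+1}$ then satisfy the same hypothesis as $i$. Starting from \eqref{eq:seed}, we obtain $\xi_{k,i}\le\theta$ for all $i$, which proves the claim for $k$.

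The step $k=0$ of this induction shows that the input satisfies $|t_i|\le\theta$ at all even sites. Hence no node receives an increment in $f^0$, so the root receives a positive increment in $f_z$. A node of stage $k\ge1$ receives a positive increment only if both children exceed $\theta$, and then both children have received one. Therefore all nodes of stage $0$ receive positive increments. This means that $x$ lies in
\[
O_z=\{x:|t_i-z_i|<\theta\text{ for all odd }i\}.
\]

Finally put $q=\lfloor4m^{2/N}\rfloor\ge4$ and $\theta=1/(2q)$, and let $z$ run through a grid of spacing $2\theta$. This gives at least $q^{N/2}\ge2m$ disjoint sets $O_z$. By Lemma \ref{lem:average}, the error is at least $\theta/2\ge m^{-2/N}/16$, and $N=d/c$.
\end{proof}

\begin{remark}
The bound on $\|G\|$ cannot simply be omitted from Theorem \ref{thm:bounded} either. Without it, a fixed number of $\frac12$-blocks can subtract $\frac12$ from every coordinate and rotate the first two channels by $\pi$ at any chosen sites. Four more can map a pair $(a,a')$ to $(a,a'-a)$ and then to $(\min\{a,a'\},a'-a)$. For a large enough constant $b$, the class would then contain the $2^N$ functions $\sigma(\min_i\pm t_i)$. These are nonzero on disjoint sets and reach $\frac12$ on $Q$, so Lemma \ref{lem:average} would give the curse of dimensionality.
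\end{remark}

\subsection{The transition between the cases}

For nonadaptive algorithms, Theorem \ref{thm:main}(a) is sharp, including its dependence on $\kappa$. We read $1/0$ as $\infty$.

\begin{theorem}\label{thm:sharp}
Let $S$ consist of the first channel at site $0$. There is a constant $C_0$ such that, for all $\kappa\in[\frac12,1]$ and $0<\varepsilon\le e^{-C_0\log^2d}$,
\[
\log m^{\mathrm{non}}\big(U_\kappa(S,1),\varepsilon\big)\asymp\log(1/\varepsilon)\sum_{j=0}^J\min\Big\{2^j,\frac{\log(1/\varepsilon)}{1-\kappa}\Big\}.
\]
The implied constants do not depend on $d$, $\varepsilon$ or $\kappa$.
\end{theorem}

\begin{proof}
Put $L=\log(1/\varepsilon)/(1-\kappa)$. If $1-\kappa\ge1/d$, then $\lambda\le C\log(1/\varepsilon)$, and the upper bound is Theorem \ref{thm:main}(a). Otherwise the sum equals $2N-1$. Every $f$ in the class is $2^{bJ}$-Lipschitz, so a full grid gives $\log m\le Cd\log(1/\varepsilon)$, as required.

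For the lower bound, let $\nu$ be the largest power of two with $\nu\le\min\{N/2,L/16\}$. For large $C_0$ we have $\nu\ge1$. For $0\le k<J$ put
\[
\nu_k=\min\{\nu,2^{J-k-1}\},\qquad A_k=\{2^ka:0\le a<2\nu_k\},\qquad A=\bigcup_kA_k .
\]
The set $A_k$ contains $\nu_k$ odd multiples of $2^k$. Hence
\begin{equation}\label{eq:sizeA}
\#A\ge\sum_{j<J}\min\{\nu,2^j\}\ge\frac1{96}\sum_{j=0}^J\min\{2^j,L\}.
\end{equation}

\emph{The networks.} Let $\theta=8N\varepsilon$ and $z\in[-\frac14,\frac14]^A$. For $0\le a<2\nu_k$, let $u_{k,a}$ be the value of $|h_{2^ka}-z_{2^ka}|$ before stage $k$. Stage $k$ has the following increments.
\begin{itemize}
\item If $k\le J-2$ and $0\le i<\nu_k$, then $h_{2^{k+1}i}$ receives $\kappa\max\{u_{k,a}:a\in\{2i+1,2i+2\},\ a<2\nu_k\}$.
\item The variable $t_{2^{k+1}}$ receives $\kappa\sigma(\min\{t_{2^k},\theta-u_{k,0},\theta-u_{k,1}\})$, where $t_N$ means $t_0$.
\end{itemize}
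After clipping, these are $\kappa$-blocks that preserve the cube. Let $f_z$ be the final value of $t_0$. Define $f_z^0$ by omitting the increment of $t_2$ in stage $0$. The numbers $u_{k,a}$ are the same in both networks.

Consider the input with $h=z$ on $A$, with $t_1=\theta$ and with all other $t_i,h_i$ zero. There $f_z-f_z^0=\kappa^J\theta\ge8\varepsilon$.

\emph{Where the networks differ.} Suppose that $f_z(x)\ne f_z^0(x)$. The difference must pass through $t_2,t_4,\dots,t_N$, so $u_{k,0},u_{k,1}<\theta$ for all $k<J$. Define a nondecreasing sequence by
\[
\beta_0=1,\qquad\beta_{2i+1}=\beta_{2i+2}=(\beta_{2i}+\beta_i)/\kappa .
\]
Unrolling the recursion $a$ times gives $\beta_{2a}\le(a+1)\kappa^{-a}\beta_a\le2a\kappa^{-a}\beta_a$ for $a\ge1$. Applying this for $a=1,2,4,\dots,\nu$, with $\beta_1=2/\kappa$, gives $\beta_{2\nu}\le2N^J\kappa^{-2\nu}$. Moreover $\kappa^{-2\nu}\le e^{4\nu(1-\kappa)}\le\varepsilon^{-1/4}$. So, for large $C_0$,
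\begin{equation}\label{eq:beta}
\theta\beta_{2\nu}\le16N^{J+1}\varepsilon^{3/4}<\sqrt\varepsilon\le\tfrac1{16}.
\end{equation}

We show that $u_{k,a}\le\theta\beta_a$ for all $k$, by induction on $a$. This is clear for $a\le1$, which also covers $k=J-1$. Otherwise let $a\in\{2i+1,2i+2\}$ with $a<2\nu_k$. Then $i<\nu_k\le2\nu_{k+1}$. The clipped increment of $h_{2^{k+1}i}$ in stage $k$ is at most
\[
u_{k,2i}+u_{k+1,i}\le\theta(\beta_{2i}+\beta_i)=\kappa\theta\beta_a<\kappa/8 .
\]
Before the stage we have $|h_{2^{k+1}i}|\le\frac14+\frac18$, so the clipping level is at least $\kappa/8$. The clipping is therefore inactive, and the increment is at least $\kappa u_{k,a}$. Hence $u_{k,a}\le\theta\beta_a$.

Stage $k$ changes $h$ only on $A_k$. If $k$ is the first index with $i\in A_k$, then $h_i$ still has its input value before stage $k$. By \eqref{eq:beta}, $x$ therefore lies in
\[
O_z=\{x:|h_i-z_i|<\sqrt\varepsilon\text{ for all }i\in A\}.
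\]

\emph{Conclusion.} Let $z$ run through a grid of spacing $2\sqrt\varepsilon$. This gives at least $(4\sqrt\varepsilon)^{-\#A}\ge\varepsilon^{-\#A/4}$ disjoint sets $O_z$. If $2m\le\varepsilon^{-\#A/4}$, then Lemma \ref{lem:average} forces an error of at least $2\varepsilon$. Together with \eqref{eq:sizeA}, this proves the lower bound.
\end{proof}

\begin{remark}
At accuracy $\varepsilon=e^{-C_0\log^2d}$, Theorem \ref{thm:sharp} gives $\log m=O(\log^5d)$ for every fixed $\kappa<1$, and $\log m\asymp d\log^2d$ for $\kappa=1$. The threshold is thus the condition that defines i-ResNets. For fixed $\kappa<1$, a rate $m^{-\Theta(1/d)}$ like that of \cite{LGP} does eventually appear, but only once $\varepsilon$ is exponentially small in $d$.
\end{remark}

\section{Summary and future work}\label{se:summary}

Multiscale i-ResNets with local kernels, and the classifiers and U-Nets built on them, can be learned to uniform accuracy from quasi-polynomially many samples in the worst case. For encoders and classifiers with locally invertible blocks on the cube, the number is polynomial. Without invertibility it is exponential.

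These results have limits. The learner chooses the sample points, and our exponents are far too large for direct use. We also keep the number of channels constant across scales. If it grows geometrically, the coarsest scale becomes a dense network in $d^{\Omega(1)}$ variables, which can again hide a hat function. The following questions remain open.
\begin{enumerate}
\item Can adaptive sampling achieve a polynomial bound for encoders and classifiers whose blocks have no local inverses? Theorem \ref{thm:sharp} rules this out only for nonadaptive sampling.
\item Can the algorithm of Theorem \ref{thm:bounded}, which must fit a network in each round, be replaced by one that runs in quasi-polynomial time?
\item Under which conditions do independent samples from a natural data distribution give the same uniform guarantees?
\end{enumerate}

\end{document}
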